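\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bU}{\mathbb{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

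\begin{document}

\title[Mean-field backward-forward SDEs: existence and exact well-posedness region]
{Monotone mean-field backward-forward stochastic differential equations:
existence for continuous coefficients and the exact well-posedness region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider fully coupled mean-field backward-forward SDEs in a Brownian filtration, on an arbitrary horizon, with random coefficients and a possibly degenerate diffusion depending on $Z$. We prove that a solution exists if the coefficients are continuous, of linear growth, coercive, and strongly monotone once the law of $(X,Y)$ is frozen. Neither Lipschitz continuity nor monotonicity with respect to that law is required. For Lipschitz coefficients which satisfy the Hu--Peng monotonicity condition with constants $k,k'$ for each frozen law, we prove existence and uniqueness when the Lipschitz constants in the law satisfy
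\[
\sqrt{c_f^2+c_h^2}+\frac{c_\sigma^2}{4k}\le k,\qquad c_g\le k',\qquad (c_\sigma,c_g)\ne(2k,k').
\]
Existence persists for continuous coefficients of linear growth when these constants are only growth rates. In dimension at least two, with the Lipschitz constants in the state left unrestricted, the condition is exact: whenever it fails there are, on every horizon, systems with no solution and systems with infinitely many. We apply the existence theorem to a class of nonzero-sum games with convex mean-field costs.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This paper is concerned with the mean-field backward-forward stochastic differential equation (MF-BFSDE)
\begin{equation}\label{sys}
\left\{\begin{aligned}
X_t&=x+\int_0^t f(s,X_s,Y_s,Z_s,\bP_{(X_s,Y_s)})\,ds+\int_0^t\sigma(s,X_s,Y_s,Z_s,\bP_{(X_s,Y_s)})\,dW_s,\\
Y_t&=g(X_T,\bP_{X_T})-\int_t^T h(s,X_s,Y_s,Z_s,\bP_{(X_s,Y_s)})\,ds-\int_t^T Z_s\,dW_s,\qquad t\le T.
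\end{aligned}\right.
\end{equation}
Here $W$ is a Brownian motion, $X$ and $Y$ take values in $\R^m$, $\bP_\xi$ is the law of $\xi$, and the coefficients may be random. Such systems express the maximum principle in control problems and games of McKean--Vlasov type.

Without the mean-field terms, Hu and Peng \cite{HP} solved \eqref{sys} on every horizon under a monotonicity condition. The condition was relaxed in \cite{Ham,PW}, and Hu \cite{Hu} treated continuous monotone coefficients. Chen, Djehiche and Hamad\`ene \cite{CDH} impose the Hu--Peng condition for each frozen law, with constants $k$ and $k'$; this is (H1) below. Their main result \cite[Theorem 2.2]{CDH} gives existence and uniqueness for Lipschitz coefficients whose Lipschitz constants $c_f,c_h,c_\sigma,c_g$ in the law satisfy
\begin{equation}\label{old}
\max\{c_f,c_h,c_\sigma,c_g\}<\min\{(\sqrt3-1)k',\,k/\sqrt3\}.
\end{equation}
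They leave open whether such a restriction is necessary \cite[Remark 2.4]{CDH}.

A second approach, due to Bensoussan, Yam and Zhang \cite{BYZ}, asks for monotonicity of the coefficients as maps on $L^2(\Omega)$, the law moving together with the random variable. It has been developed in \cite{ARY,RSZ,TY,BHTY} and recently by Feng and Garry \cite{FG}, who allow jumps and the law of the whole solution. These are existence and uniqueness theorems for Lipschitz coefficients. Meynard \cite{Mey} weakens the regularity, at the level of the master equation, and keeps $L^2$-monotonicity. Existence without monotonicity in the law was obtained by Carmona and Delarue through Schauder's theorem, for uniformly elliptic systems under boundedness assumptions \cite{CD1} and for the Hamiltonian systems of convex mean-field games with constant volatility and a weak mean-reverting condition \cite{CD2}. On the side of necessity, Bensoussan, Tai, Wong and Yam \cite[Section 3.4]{BTWY} give a linear-quadratic example as numerical evidence that their own smallness condition is nearly necessary.

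We prove three results. The first, Theorem \ref{thmA}, gives existence for continuous coefficients of linear growth which are strongly monotone for each frozen law of $(X,Y)$ and satisfy a one-sided coercivity bound. The dependence on that law need not be Lipschitz or monotone, and the diffusion may be degenerate and depend on $Z$. A further, $L^2$-monotone, dependence on the law of $(X,Y,Z)$ is allowed.

The second, Theorem \ref{thmB}, replaces \eqref{old}, under (H1), by
\begin{equation}\label{region}
\sqrt{c_f^2+c_h^2}+\frac{c_\sigma^2}{4k}\le k,\qquad c_g\le k',\qquad (c_\sigma,c_g)\ne(2k,k').
\end{equation}
For Lipschitz coefficients we obtain existence and uniqueness. For continuous coefficients of linear growth we obtain existence as soon as the \emph{growth rates} in the law satisfy \eqref{region}. In particular no smallness at all is needed for existence when the growth in the law is sublinear.

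The third, Theorem \ref{thmC}, shows that \eqref{region} cannot be enlarged by a single point when $m\ge2$ and, as in \cite{CDH}, the Lipschitz constants in $(x,y,z)$ are unrestricted. Outside \eqref{region}, existence and uniqueness can both fail on any given horizon. For $m\ge2$ this settles the question of necessity raised in \cite{CDH} for their main theorem. We make no claim of necessity for $m=1$.

Part of Theorem \ref{thmB} is within reach of earlier methods. If the coefficients are Lipschitz and the first inequality in \eqref{region} is strict, they are $L^2$-monotone and the continuation method of \cite{BYZ,FG} applies. To our knowledge the two existence statements for continuous coefficients, the complete description of the boundary of \eqref{region}, and the necessity are new. We do not treat jumps, nor the more degenerate monotonicity conditions of \cite{PW,RSZ,TY,FG}.

As in \cite{CD1,CD2}, we freeze the law and apply Schauder's theorem. The separation of a monotone argument from a compact one is that of Leray and Lions \cite{LL}. The difficulty is compactness in the quadratic Wasserstein distance, because the data have only two moments and no Lipschitz decoupling field is available. We obtain it from a stopping time inequality, in the spirit of the probabilistic proofs of Gehring's lemma, and from Helly's selection theorem.

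Section 2 contains the framework and the three theorems. In Section 3 we use Theorem \ref{thmA} to construct open-loop Nash equilibria for a variant of the game of \cite{CDH} with non-quadratic mean-field costs.

\section{Mean-field backward-forward stochastic differential equations}

For a Euclidean space $E$, let $\bM_2(E)$ be the set of probability measures on $E$ with a finite second moment, equipped with the $2$-Wasserstein distance $d$. We write $|\nu|:=d(\nu,\delta_0)$, and $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. Thus
\[
|\bP_\xi|=\|\xi\|_2,\qquad d(\bP_\xi,\bP_{\xi'})\le\|\xi-\xi'\|_2 .
\]
The space $\bM_2(E)$ is complete and separable, and a subset with uniformly integrable second moments is relatively compact \cite[Proposition 7.1.5]{AGS}.

Let $W$ be an $n$-dimensional Brownian motion and $(\cF_t)_{t\le T}$ its augmented filtration. Set $\bU:=\R^m\times\R^m\times\R^{m\times n}$. All Euclidean scalar products, including that of matrices, are denoted by a dot. Let $\cM^2$ be the space of progressively measurable $\bU$-valued processes in $L^2(dt\otimes d\bP)$. The norm and scalar product of $L^2(dt\otimes d\bP)$ are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For $U=(X,Y,Z)$ we always put $\Theta:=(X,Y)$.

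We denote by $\cI$ the set of $U\in\cM^2$ for which there is $V=(V^1,V^2,V^3)\in\cM^2$ such that
\[
dX_t=V^2_t\,dt+V^3_t\,dW_t,\qquad dY_t=V^1_t\,dt+Z_t\,dW_t ,
\]
and we write $\cD U:=V$. With the norm $\|U\|_\cI^2:=|\Theta_0|^2+\|Z\|^2+\|\cD U\|^2$, the space $\cI$ is a Hilbert space, and $\E[\sup_t|\Theta_t|^2]\le C\|U\|_\cI^2$ by Doob's inequality. The stochastic integrals which arise when It\^o's formula is applied to quadratic functions of such processes are uniformly integrable martingales, by the Burkholder--Davis--Gundy inequality. In particular, for $U,U'\in\cI$,
\begin{equation}\label{dual}
\E[X_T\cdot Y'_T+X'_T\cdot Y_T]-X_0\cdot Y'_0-X'_0\cdot Y_0=\langle\cD U,U'\rangle+\langle\cD U',U\rangle .
\end{equation}

We collect the coefficients in $F:=(h,f,\sigma)$, in this order, and give $F$ and $g$ one more measure argument than in \eqref{sys}. The following assumption is in force throughout.

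\medskip
\noindent\textbf{(A)} The maps
\[
F:[0,T]\times\Omega\times\bU\times\bM_2(\bU)\times\bM_2(\R^{2m})\to\bU,\qquad
g:\Omega\times\R^m\times\bM_2(\R^m)^2\to\R^m
\]
are respectively progressively measurable and $\cF_T$-measurable, and are continuous in the state and measure variables. There are $K\ge0$, a nonnegative progressively measurable $\ell\in L^2(dt\otimes d\bP)$ and a nonnegative $\bar\ell\in L^2(\cF_T)$ such that
\[
|F(t,u,\rho,\nu)|\le\ell_t+K(|u|+|\rho|+|\nu|),\qquad |g(x,\pi,\mu)|\le\bar\ell+K(|x|+|\pi|+|\mu|).
\]

\medskip
For square-integrable random variables $U$ and $\xi$ we abbreviate
\[
F(t,U;\nu):=F(t,U,\bP_U,\nu),\qquad g(\xi;\mu):=g(\xi,\bP_\xi,\mu).
\]
Given $x\in\R^m$, we look for $U\in\cI$ such that
\begin{equation}\label{gen}
X_0=x,\qquad \cD U_t=F(t,U_t;\bP_{\Theta_t}),\qquad Y_T=g(X_T;\bP_{X_T}).
\end{equation}
System \eqref{sys} is the case where $F$ does not depend on $\rho$ and $g$ does not depend on $\pi$; we then write $F(t,u,\nu)$ and $g(x,\mu)$. By linear growth, its solutions in $\cI$ are exactly the adapted solutions with $\E[\sup_t|\Theta_t|^2]+\|Z\|^2<\infty$. For \eqref{sys}, the monotonicity condition of \cite{CDH} reads as follows.

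\medskip
\noindent\textbf{(H1)} There are $k,k'>0$ such that, a.s., for all values of the arguments,
\[
(F(t,u,\nu)-F(t,u',\nu))\cdot(u-u')\le-k|u-u'|^2,\qquad (g(x,\mu)-g(x',\mu))\cdot(x-x')\ge k'|x-x'|^2 .
\]

\medskip
\noindent Condition \textbf{(H1$'$)} is the same with $|x-x'|^2+|y-y'|^2$ in place of $|u-u'|^2$.

\subsection{Existence under a coercivity condition}

For the general system \eqref{gen} we use two assumptions. They are required for a.e.\ $t$, all $U,U'\in L^2(\cF_t;\bU)$, all $\xi,\xi'\in L^2(\cF_T;\R^m)$ and all $\nu,\mu$.

\medskip
\noindent\textbf{(M)} There are $k,k'>0$ such that
\begin{align*}
\E[(F(t,U;\nu)-F(t,U';\nu))\cdot(U-U')]&\le-k\|\Theta-\Theta'\|_2^2,\\
\E[(g(\xi;\mu)-g(\xi';\mu))\cdot(\xi-\xi')]&\ge k'\|\xi-\xi'\|_2^2 .
\end{align*}

\noindent\textbf{(C)} There are $\kappa>0$, $\bar e\ge0$ and a nonnegative $e\in L^2(0,T)$ such that
\[
\E[F(t,U;\bP_\Theta)\cdot U]\le-\kappa\|\Theta\|_2^2+e_t(e_t+\|U\|_2),\qquad
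\E[g(\xi;\bP_\xi)\cdot\xi]\ge\kappa\|\xi\|_2^2-\bar e^2 .
\]

\begin{remark}
Each of (H1) and (H1$'$) implies (M). At the other extreme, suppose that $F$ and $g$ do not depend on $\nu$ and $\mu$. Then (M) is a strong $L^2$-monotonicity condition of the type used in \cite{BYZ,FG}, and it implies (C) on taking $U'=0$ and $\xi'=0$. In general, neither (M) nor (C) compares the coefficients at two different values of $\nu$ or $\mu$.
\end{remark}

\begin{theorem}[Existence of a solution]\label{thmA}
Under (A), (M) and (C), the system \eqref{gen} has a solution for every $x\in\R^m$.
\end{theorem}

We begin with an energy estimate after a stopping time. Let $\tau\le T$ be a stopping time and $B\in\cF_\tau$. For processes, put $\langle\phi,\psi\rangle_B:=\E[\one_B\int_\tau^T\phi_t\cdot\psi_t\,dt]$. For random variables, put $\langle\xi,\xi'\rangle_B:=\E[\one_B\,\xi\cdot\xi']$. In both cases $\|\cdot\|_B$ is the associated seminorm.

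\begin{lemma}\label{energy}
Let $U\in\cI$, $V=\cD U$, $\kappa>0$ and $L,b\ge0$. Suppose that
\begin{gather*}
\|X_\tau\|_B\le b,\qquad \|V\|_B\le b+L\|U\|_B,\qquad \|Y_T\|_B\le b+L\|X_T\|_B,\\
\langle V,U\rangle_B\le-\kappa\|\Theta\|_B^2+b(b+\|U\|_B),\qquad
\langle X_T,Y_T\rangle_B\ge\kappa\|X_T\|_B^2-b(b+\|X_T\|_B).
\end{gather*}
Then, for a constant $C$ depending only on $\kappa$, $L$ and $T$,
\[
\E\Big[\one_B\sup_{\tau\le t\le T}|\Theta_t|^2\Big]+\|U\|_B^2+\|V\|_B^2\le Cb^2 .
\]
\end{lemma}

\begin{proof}
Put $J^2:=\|\Theta\|_B^2+\|X_T\|_B^2$. It\^o's formula for $|Y|^2$ gives
\[
\|Y_\tau\|_B^2+\|Z\|_B^2=\|Y_T\|_B^2-2\langle Y,V^1\rangle_B\le(b+LJ)^2+2J(b+LJ+L\|Z\|_B),
\]
so that $\|Y_\tau\|_B+\|U\|_B\le C(b+J)$. It\^o's formula for $X\cdot Y$ gives
$\langle X_T,Y_T\rangle_B-\langle V,U\rangle_B=\langle X_\tau,Y_\tau\rangle_B$. Therefore
\[
\kappa J^2\le b\|Y_\tau\|_B+b(2b+\|U\|_B+J)\le Cb(b+J).
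\]
Hence $J$, $\|Y_\tau\|_B$, $\|U\|_B$ and $\|V\|_B$ are at most $Cb$. The supremum is then bounded by Doob's inequality.
\end{proof}

The next proposition reduces existence to an a priori bound. It does not use (C).

\begin{proposition}\label{alt}
Assume (A) and (M), and let $R>0$. There are $U\in\cI$ and $\lambda\in(0,1]$ such that
\begin{equation}\label{lam}
X_0=x,\qquad \cD U_t=F(t,U_t;\bP_{\lambda\Theta_t}),\qquad Y_T=g(X_T;\bP_{\lambda X_T}),
\end{equation}
and either $\lambda=1$ or $\lambda\max_t\|\Theta_t\|_2=R$.
\end{proposition}

\begin{proof}
Let $\cN$ be the set of Borel maps $\nu:[0,T]\to\bM_2(\R^{2m})$ with $|\nu_t|\le R$ for all $t$. For $\nu\in\cN$, the first marginal of $\nu_T$ is denoted by $\mu$. In this proof, constants may depend on $R$, $x$ and the data, but not on $\nu\in\cN$.

We shall use the following continuity property. If $U^j\to U$ in $\cM^2$, $\xi^j\to\xi$ in $L^2(\cF_T)$, and $\nu^j\to\nu$ pointwise with $\nu^j\in\cN$, then
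\begin{equation}\label{nem}
\|F(\cdot,U^j;\nu^j)-F(\cdot,U;\nu)\|+\|g(\xi^j;\mu^j)-g(\xi;\mu)\|_2\longrightarrow0 .
\end{equation}
Indeed, every subsequence has a further one with $\sum_j\|U^j-U\|<\infty$. Along it, $U^j\to U$ a.e.\ and $\bP_{U^j_t}\to\bP_{U_t}$ for a.e.\ $t$. Moreover $|U^j_t|\le G_t$ and $|\bP_{U^j_t}|\le\|G_t\|_2$, where $G:=|U|+\sum_j|U^j-U|$ is square integrable. Dominated convergence applies by (A). The argument for $g$ is the same.

\medskip
\noindent(i) \underline{The frozen system}. For $\nu\in\cN$ and $\eps\in[0,1]$ consider
\begin{equation}\label{frozen}
X_0=x,\qquad \cD U_t=F(t,U_t;\nu_t)-\eps U_t,\qquad Y_T=g(X_T;\mu)+\eps X_T .
\end{equation}
By (A), and by (M) with $U'=0$ and $\xi'=0$, Lemma \ref{energy} applies with $\tau=0$, $B=\Omega$, $L=2K+1$ and $\kappa=\min(k,k')$. Hence all solutions of \eqref{frozen} satisfy
\begin{equation}\label{R1}
\|U\|_\cI\le R_1
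\end{equation}
with $R_1$ independent of $\nu$ and $\eps$.

To solve \eqref{frozen} for $\eps>0$ we use two facts about operators in a Hilbert space \cite[Chapter II]{Bre}. First, a monotone operator $\mathbf G$ is maximal if and only if $I+\mathbf G$ is onto, and then $\eps I+\mathbf G$ is onto for all $\eps>0$. Second, the sum of a maximal monotone operator and an everywhere defined continuous monotone map is maximal monotone. In $\cM^2\times L^2(\cF_T;\R^m)$ define
\[
\mathbf G(U,X_T):=(\cD U,-Y_T)\quad\text{for }U\in\cI\text{ with }X_0=x,\qquad
\mathbf B(U,\xi):=(-F(\cdot,U;\nu),\,g(\xi;\mu)).
\]
The map $\mathbf B$ is everywhere defined, continuous and monotone, by (A), \eqref{nem} and (M). The operator $\mathbf G$ is monotone, by \eqref{dual} applied to a difference.

The equation $(I+\mathbf G)(U,X_T)=(\phi,\chi)$ is the linear system of \cite{HP}, and is solved as follows. Let $(P,q)$ solve the BSDE
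\[
dP_t=(P_t+\phi^1_t-\phi^2_t)\,dt+q_t\,dW_t,\qquad P_T=-\chi .
\]
Set $Z:=(q+\phi^3)/2$, solve $dX=(\phi^2-P-X)\,dt+(\phi^3-Z)\,dW$ with $X_0=x$, and put $Y:=X+P$. Then $\cD U+U=\phi$ and $X_T-Y_T=\chi$. So $\mathbf G$ is maximal, and $\eps I+\mathbf G+\mathbf B$ has a zero. This zero solves \eqref{frozen}.

Now let $U$ and $U'$ solve \eqref{frozen} with parameters $(\nu,\eps)$ and $(\nu',\eps')$. From \eqref{dual}, (M) at $(\nu',\mu')$, and \eqref{R1},
\begin{multline}\label{st1}
k\|\Theta-\Theta'\|^2+k'\|X_T-X'_T\|_2^2\\
\le C\big(\eps+\eps'+\|F(\cdot,U;\nu)-F(\cdot,U;\nu')\|+\|g(X_T;\mu)-g(X_T;\mu')\|_2\big).
\end{multline}
From It\^o's formula for $|Y-Y'|^2$ and \eqref{R1},
\begin{equation}\label{st2}
|Y_0-Y_0'|^2+\|Z-Z'\|^2\le\|Y_T-Y'_T\|_2^2+C\|Y-Y'\| .
\end{equation}
Fix $\nu$ and let $\eps\downarrow0$. By \eqref{st1}, $\Theta$ and $X_T$ converge. Then $Y_T$ converges by \eqref{nem}, $(Y_0,Z)$ converges by \eqref{st2}, and $\cD U$ converges by \eqref{nem}. The solutions therefore converge in $\cI$ to a solution $U^\nu$ of \eqref{frozen} with $\eps=0$. It is unique by \eqref{st1} and \eqref{st2}. The same chain of implications, with $U=U^\nu$ and $U'=U^{\nu^j}$, shows that
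\begin{equation}\label{cont}
\nu^j\to\nu\ \text{ pointwise in }\cN\quad\Longrightarrow\quad U^{\nu^j}\to U^\nu\ \text{ in }\cI .
\end{equation}

\medskip
\noindent(ii) \underline{Uniform integrability}. Put $S(U):=\sup_t|\Theta_t|^2$. We claim that
\begin{equation}\label{UI}
\varpi(N):=\sup_{\nu\in\cN}\E\big[S(U^\nu)\one_{\{S(U^\nu)>N\}}\big]\longrightarrow0\qquad\text{as }N\to\infty .
\end{equation}
Let $U=U^\nu$, $V=\cD U$, $S=S(U)$, and
\[
\beta_t:=\ell_t+K\|U_t\|_2+KR,\qquad \bar\beta:=\bar\ell+K\|X_T\|_2+KR .
\]
By (A), $|V_t|\le\beta_t+K|U_t|$ and $|Y_T|\le\bar\beta+K|X_T|$. For $A\in\cF_t$, apply (M) to $U_t$ and $U':=U_t\one_{A^c}$. On $A$ we have $|F(t,U';\nu_t)|\le\beta_t$, and so
\[
\E[\one_A V_t\cdot U_t]\le\E\big[\one_A(-k|\Theta_t|^2+\beta_t|U_t|)\big].
\]
The set $A$ is arbitrary, and $g$ can be treated in the same way. Hence, almost everywhere,
\begin{equation}\label{pw}
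V_t\cdot U_t\le-k|\Theta_t|^2+\beta_t|U_t|,\qquad X_T\cdot Y_T\ge k'|X_T|^2-\bar\beta|X_T| .
\end{equation}
By \eqref{R1} there is a constant $C_1$ such that $\E S\le C_1$ and
\[
|x|^2+\bar\beta^2+\int_0^T\beta_t^2\,dt\le H:=C_1\Big(1+\bar\ell^2+\int_0^T\ell_t^2\,dt\Big).
\]
The variable $H$ is integrable and does not depend on $\nu$.

For $a>0$ let $\tau:=\inf\{t:|\Theta_t|^2>a\}\wedge T$ and $B:=\{\tau<T\}$. By continuity of the paths, $B=\{S>a\}$, $|X_\tau|^2\le a+|x|^2$, and $S=\sup_{t\ge\tau}|\Theta_t|^2$ on $B$. In view of \eqref{pw}, Lemma \ref{energy} applies with $b^2=a\bP(B)+\E[\one_BH]$. It gives
\begin{equation}\label{geh}
\E[S\one_{\{S>a\}}]\le Ca\,\bP(S>a)+Cw(a),\qquad w(a):=\sup\{\E[\one_AH]:\ \bP(A)\le C_1/a\},
\end{equation}
where $C$ does not depend on $a$. The function $w$ is nonincreasing and tends to $0$ at infinity. Let $N>1$. For $a\in[\sqrt N,N]$, the left side of \eqref{geh} is at least $\E[S\one_{\{S>N\}}]$. Integrating over this interval against $da/a$, and using $\int_0^\infty\bP(S>a)\,da\le C_1$, we find
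\[
\E[S\one_{\{S>N\}}]\le\frac{2CC_1}{\log N}+Cw(\sqrt N).
\]
This proves \eqref{UI}.

\medskip
\noindent(iii) \underline{The fixed point}. The set
\[
\cK:=\big\{U\in\cI:\ \|U\|_\cI\le R_1,\ \ \E[(S(U)-N)^+]\le\varpi(N)\text{ for all }N>1\big\}
\]
is closed and convex, and it contains every $U^\nu$. For $U\in\cK$ put
\[
\lambda(U):=\frac{R}{\max\{R,\ \max_t\|\Theta_t\|_2\}},\qquad \nu(U)_t:=\bP_{\lambda(U)\Theta_t},\qquad \Phi(U):=U^{\nu(U)} .
\]
Then $\nu(U)\in\cN$, and $\Phi:\cK\to\cK$ is continuous by \eqref{cont}. We check that $\Phi(\cK)$ is relatively compact.

Let $U^j\in\cK$ and $\nu^j:=\nu(U^j)$. Since $S\one_{\{S>2N\}}\le2(S-N)^+$, all the measures $\nu^j_t$ lie in one compact subset of $\bM_2(\R^{2m})$. Moreover
\[
d^2(\nu^j_t,\nu^j_s)\le|v_j(t)-v_j(s)|,\qquad v_j(t):=2(T+1)\,\E\int_0^t\big(|\cD U^j_r|^2+|Z^j_r|^2\big)\,dr .
\]
The functions $v_j$ are nondecreasing and uniformly bounded. By Helly's theorem we may assume that they converge pointwise to a nondecreasing function $v$. Choose a countable dense subset $\mathcal T$ of $[0,T]$ which contains the discontinuity points of $v$. By a diagonal argument we may assume that $\nu^j_s$ converges for every $s\in\mathcal T$. For $t\notin\mathcal T$,
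\[
\limsup_{i,j\to\infty}d(\nu^i_t,\nu^j_t)\le\inf_{s\in\mathcal T}2|v(t)-v(s)|^{1/2}=0 .
\]
Thus $\nu^j$ converges pointwise to an element of $\cN$, and $\Phi(U^j)$ converges by \eqref{cont}.

By Schauder's theorem $\Phi$ has a fixed point $U$. The pair $(U,\lambda(U))$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmA}]
We may assume that $\kappa\le\min(k,k')$. Let $(U,\lambda)$ be given by Proposition \ref{alt}, put $V=\cD U$, and suppose that $\lambda<1$. Apply (M) to $U_t$ and $\lambda U_t$, divide by $1-\lambda$, and then apply (C) to $\lambda U_t$. This gives
\begin{align*}
\E[V_t\cdot U_t]&\le-k(1-\lambda)\|\Theta_t\|_2^2+\lambda^{-1}\E[F(t,\lambda U_t;\bP_{\lambda\Theta_t})\cdot\lambda U_t]\\
&\le-\kappa\|\Theta_t\|_2^2+\lambda^{-1}e_t^2+e_t\|U_t\|_2 .
\end{align*}
Likewise $\E[X_T\cdot Y_T]\ge\kappa\|X_T\|_2^2-\lambda^{-1}\bar e^2$. By (A), $\|V\|\le\|\ell\|+3K\|U\|$ and $\|Y_T\|_2\le\|\bar\ell\|_2+3K\|X_T\|_2$. Lemma \ref{energy} therefore applies with $\tau=0$, $B=\Omega$ and $b=C\lambda^{-1/2}$, where $C$ does not depend on $R$ or $\lambda$. It yields
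\[
R^2/\lambda^2=\max_t\|\Theta_t\|_2^2\le C_0/\lambda,
\]
with $C_0$ independent of $R$ and $\lambda$. Hence $R^2\le C_0$. If we choose $R^2>C_0$, then $\lambda=1$ and $U$ solves \eqref{gen}.
\end{proof}

\subsection{Existence and uniqueness under (H1)}

We return to \eqref{sys}. For nonnegative numbers $c_f,c_h,c_\sigma,c_g$ we consider a growth condition and a Lipschitz condition. In both, $\varphi$ ranges over $f,h,\sigma$.

\medskip
\noindent\textbf{(G)} $\quad|\varphi(t,0,\nu)|\le\ell_t+c_\varphi|\nu|\quad$ and $\quad|g(0,\mu)|\le\bar\ell+c_g|\mu|$.

\medskip
\noindent\textbf{(L)} For some $K'\ge0$,
\begin{align*}
|\varphi(t,u,\nu)-\varphi(t,u',\nu')|&\le K'|u-u'|+c_\varphi\,d(\nu,\nu'),\\
|g(x,\mu)-g(x',\mu')|&\le K'|x-x'|+c_g\,d(\mu,\mu').
\end{align*}
Under (A), condition (L) implies (G). The setting of \cite[Theorem 2.2]{CDH} is (A), (L) and (H1), with $n=m$.

\begin{theorem}[Existence and uniqueness of a solution]\label{thmB}
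Assume (A) and (H1), and let $c_f,c_h,c_\sigma,c_g$ satisfy \eqref{region}.
\begin{itemize}
\item[(i)] Under (G), the system \eqref{sys} has a solution for every $x\in\R^m$.
\item[(ii)] Under (L), it has exactly one solution, which is a Lipschitz function of $x$ with values in $\cI$.
\end{itemize}
\end{theorem}

For $\xi,\eta,\zeta\ge0$ put $r:=\sqrt{\xi^2+\eta^2}$, $k_0:=k-c_\sigma^2/(4k)$, and
\begin{equation}\label{Q}
\begin{aligned}
\cQ(\xi,\eta,\zeta)&:=k(r^2+\zeta^2)-r(c_h\xi+c_f\eta+c_\sigma\zeta)\\
&\phantom{:}=k\Big(\zeta-\frac{c_\sigma}{2k}\,r\Big)^2+r(k_0r-c_h\xi-c_f\eta).
\end{aligned}
\end{equation}
The first inequality in \eqref{region} is equivalent to $\cQ\ge0$, and it makes both terms of the last line nonnegative. In the case of equality $\cQ$ has nontrivial zeros, so the energy identity alone does not bound the solution. The next lemma supplies the missing bound. Its case (b) is in the spirit of the generalized monotonicity condition of \cite{RSZ}.

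\begin{lemma}\label{crit}
Assume \eqref{region}. Let $U\in\cI$ and $V=\cD U$. Write $\xi_t,\eta_t,\zeta_t,r_t$ for the $L^2(\Omega)$ norms of $X_t,Y_t,Z_t,\Theta_t$, and $\cQ_t:=\cQ(\xi_t,\eta_t,\zeta_t)$. Suppose that, for some $L,\bar e\ge0$ and some nonnegative $e\in L^2(0,T)$,
\begin{gather*}
\|V_t\|_2\le e_t+L\|U_t\|_2,\qquad \E[V_t\cdot U_t]\le-\cQ_t+e_t\|U_t\|_2\qquad\text{for a.e.\ }t,\\
\eta_T\le\bar e+L\xi_T,\qquad \E[X_T\cdot Y_T]\ge(k'-c_g)\xi_T^2-\bar e\,\xi_T .
\end{gather*}
Then $\|U\|_\cI\le Cb$, where $b^2:=\xi_0^2+\bar e^2+\int_0^Te_t^2\,dt$ and $C$ depends only on $T,L,k,k',c_f,c_h,c_\sigma,c_g$.
\end{lemma}

\begin{proof}
Put $\bar r:=\max_tr_t$, $N^2:=\bar r^2+\|Z\|^2$ and $\Gamma:=b^2+bN$. By \eqref{dual},
\begin{equation}\label{c1}
\int_0^T\cQ_t\,dt+(k'-c_g)\xi_T^2\le\xi_0\eta_0+\bar e\,\xi_T+\int_0^Te_t\|U_t\|_2\,dt\le C\Gamma .
\end{equation}
By \eqref{Q}, $\zeta_t^2\le C(r_t^2+\cQ_t)$. It\^o's formula then shows that $\xi^2$ and $\eta^2$ are absolutely continuous, with
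\[
|(\xi^2)'_t|+|(\eta^2)'_t|\le r_t^2+\zeta_t^2+\|V_t\|_2^2\le C(r_t^2+\cQ_t+e_t^2).
\]
We apply Gronwall's lemma forward and backward from a point where $r$ is minimal, and we also integrate the inequality directly. Together with \eqref{c1}, this gives
\begin{equation}\label{c2}
\bar r^2\le C\big(\min_tr_t^2+\Gamma\big),\qquad |\xi_t^2-\xi_s^2|\le C\big(|t-s|\,\bar r^2+\Gamma\big).
\end{equation}
We claim that, with $C$ independent of $\delta$,
\begin{equation}\label{c3}
\min_tr_t^2\le C\big(\delta\bar r^2+\Gamma/\delta\big)\qquad\text{for all }\delta\in(0,T].
\end{equation}
By \eqref{region} we have $c_f\le k_0$, and either $c_g<k'$ or $k_0>0$. So one of the following cases occurs.

\smallskip
(a) $c_g<k'$. Then $\xi_T^2\le C\Gamma$ by \eqref{c1}, and hence $r_T^2\le C\Gamma$.

\smallskip
(b) $c_f<k_0$. Then
\[
\cQ_t\ge(k_0-c_f)r_t^2-c_hr_t\xi_t\ge\tfrac12(k_0-c_f)r_t^2-C\xi_t^2,
\]
so that $r_t^2\le C(\cQ_t+\xi_t^2)$. For $t\le\delta$, the second inequality in \eqref{c2} gives $\xi_t^2\le C(\delta\bar r^2+\Gamma)$. Averaging over $[0,\delta]$ and using \eqref{c1} yields \eqref{c3}.

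\smallskip
(c) $c_f=k_0>0$. Then $c_h=0$ and $\cQ_t\ge k_0r_t(r_t-\eta_t)\ge k_0\xi_t^2/2$. By \eqref{c1} there is $s\in[T-\delta,T]$ with $\xi_s^2\le C\Gamma/\delta$. By \eqref{c2}, $\xi_T^2\le C(\delta\bar r^2+\Gamma/\delta)$. Since $\eta_T\le\bar e+L\xi_T$, the same bound holds for $r_T^2$.

\smallskip
This proves \eqref{c3}. Inserting it in \eqref{c2} with $\delta$ small gives $\bar r^2\le C\Gamma$. Since $\zeta_t^2\le C(r_t^2+\cQ_t)$, it follows that $N^2\le C(b^2+bN)$. Hence $N\le Cb$, and then $\|V\|\le Cb$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmB}]
(i) \underline{Existence}. Since (H1) implies (M), Proposition \ref{alt} provides a solution $(U,\lambda)$ of \eqref{lam}. Let $V=\cD U$ and $\nu_t:=\bP_{\lambda\Theta_t}$, so that $|\nu_t|\le r_t$. By (H1) and (G),
\[
\E[V_t\cdot U_t]\le-k\|U_t\|_2^2+\E[F(t,0,\nu_t)\cdot U_t]\le-\cQ_t+\sqrt3\,\|\ell_t\|_2\|U_t\|_2 .
\]
Similarly $\E[X_T\cdot Y_T]\ge(k'-c_g)\xi_T^2-\|\bar\ell\|_2\,\xi_T$. The other hypotheses of Lemma \ref{crit} hold with $L=2K$. Thus $\max_t\|\Theta_t\|_2\le C_0$, with $C_0$ independent of $R$ and $\lambda$. If $R>C_0$, then $\lambda=1$ and $U$ solves \eqref{sys}.

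\medskip
\noindent(ii) \underline{Uniqueness}. Let $U'$ and $U''$ be solutions starting from $x'$ and $x''$. Set $U:=U'-U''$ and $V=\cD U$. We have $d(\bP_{\Theta'_t},\bP_{\Theta''_t})\le r_t$ and $d(\bP_{X'_T},\bP_{X''_T})\le\xi_T$. Changing first the state and then the law, we obtain from (H1) and (L)
\[
\E[V_t\cdot U_t]\le-\cQ_t,\qquad \E[X_T\cdot Y_T]\ge(k'-c_g)\xi_T^2 .
\]
Also $\|V_t\|_2\le L\|U_t\|_2$ and $\eta_T\le L\xi_T$, for a constant $L$ determined by (L). Lemma \ref{crit}, with $e=0$ and $\bar e=0$, gives $\|U'-U''\|_\cI\le C|x'-x''|$. Existence follows from (i).
\end{proof}

The second theorem of \cite{CDH} assumes (H1$'$), (L) with $c_\sigma=0$, and
$\max\{c_f,c_h,c_g\}<\min\{2(\sqrt2-1)k',k/\sqrt2\}$. It extends as follows.

\begin{corollary}
Assume (A) and (H1$'$), and let $c_\sigma=0$, $c_f^2+c_h^2<k^2$ and $c_g<k'$. Then \eqref{sys} has a solution under (G), and exactly one under (L).
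\end{corollary}

\begin{proof}
Put $\kappa_1:=k-(c_f^2+c_h^2)^{1/2}>0$. Under (G),
\[
\E[F(t,U,\bP_\Theta)\cdot U]\le-\kappa_1\|\Theta\|_2^2+\sqrt3\,\|\ell_t\|_2\|U\|_2,\qquad
\E[g(\xi,\bP_\xi)\cdot\xi]\ge(k'-c_g)\|\xi\|_2^2-\|\bar\ell\|_2\|\xi\|_2 .
\]
So (C) holds and Theorem \ref{thmA} applies. Under (L), the identity \eqref{dual} shows that the difference $U$ of two solutions satisfies $\kappa_1\|\Theta\|^2\le0$. Thus $X=Y=0$, and therefore $Z=0$.
\end{proof}

\begin{remark}
(i) If $c_f=c_h=c_\sigma=C^\nu$, as in \cite{CDH}, condition \eqref{region} becomes
\[
C^\nu\le2(\sqrt3-\sqrt2)\,k,\qquad c_g\le k' .
\]
In contrast with \eqref{old}, $C^\nu$ is not constrained by $k'$, nor $c_g$ by $k$.

(ii) Uniqueness may fail in Theorem \ref{thmA} and in Theorem \ref{thmB}(i), even for Lipschitz coefficients. Take $m=n=1$, $F(t,u,\nu)=-u$ and $g(x,\mu)=x+a\sin(\int y\,\mu(dy))$. Then (H1) holds, and (G) holds with all four constants equal to zero. For the initial value $0$, every root $s$ of $(1+\coth T)s+a\sin s=0$ gives a solution $\frac{s}{\sinh T}(\sinh t,-\cosh t,0)$. The number of roots tends to infinity with $a$. So these existence statements are not contained in any theorem which also yields uniqueness.
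\end{remark}

\subsection{Necessity of the condition on the mean-field constants}

\begin{theorem}[Nonexistence and nonuniqueness]\label{thmC}
Let $m\ge2$, $n\ge1$ and $T,k,k'>0$, and let $c_f,c_h,c_\sigma,c_g\ge0$ violate \eqref{region}. Among the coefficients satisfying (A), (H1) and (L) with these constants, there are
\begin{itemize}
\item[(i)] coefficients for which \eqref{sys} has infinitely many solutions when $x=0$;
\item[(ii)] coefficients for which \eqref{sys} has no solution for some $x$.
\end{itemize}
If $m\ge3$ and $(c_f,c_h,c_\sigma,c_g)\ne(0,0,2k,k')$, the coefficients can be chosen deterministic, linear, and dependent on the law only through its mean.
\end{theorem}

\begin{proof}
(1) \underline{The case $c_g>k'$}. Choose $\alpha\ge1$ so large that $c:=k'+\alpha^{-1}\coth(k\alpha T)\le c_g$, and set
\[
h=-kx,\qquad f=-k\alpha^2y,\qquad \sigma=-kz,\qquad g(x,\mu)=k'x-c\int x'\,\mu(dx').
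\]
For $v\in\R^m$, the triple $(\sinh(k\alpha t)v,\,-\alpha^{-1}\cosh(k\alpha t)v,\,0)$ is a solution with $x=0$. The means of any solution satisfy
\[
\bar x'=-k\alpha^2\bar y,\qquad \bar y'=-k\bar x,\qquad \bar y(T)=(k'-c)\bar x(T).
\]
The solutions of this problem form a space of dimension $m$, so they are exactly those just listed. Hence there is no solution when $x\ne0$.

\medskip
\noindent(2) \underline{A curve in the plane}. From now on $c_g\le k'$. We construct a Lipschitz curve $\gamma:[0,T]\to\bC$, with real part $p$, and a continuous function $\zeta\ge0$, such that
\begin{equation}\label{curve}
\gamma(0)=0,\quad \gamma(T)\ne0,\quad p'+\cQ(|\gamma|,1,\zeta)\le0\ \text{ a.e.},\quad p(T)\ge(k'-c_g)|\gamma(T)|^2 .
\end{equation}
If the first inequality in \eqref{region} holds, the constants must be $(0,0,2k,k')$. Then $\cQ=k(\zeta-r)^2$, and we take $\gamma(t)=it$ and $\zeta(t)=\sqrt{1+t^2}$.

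Otherwise $\cQ$ takes a negative value. By continuity and homogeneity, $\cQ(\xi_0,1,\zeta_0)<0$ for some $\xi_0,\zeta_0\ge0$. Let $\zeta\equiv\zeta_0$ and $M:=1+\max_{0\le\xi\le\xi_0+1}|\cQ(\xi,1,\zeta_0)|$. For small $\delta>0$ let $\gamma$ be the piecewise affine curve with
\[
\gamma(0)=0,\quad \gamma(\delta)=-M\delta+i\xi_0,\quad \gamma(T-\delta)=2M\delta+i\xi_0,\quad \gamma(T)=M\delta .
\]
On the first and last pieces $p'=-M$ and $|\gamma|\le\xi_0+1$, so that $p'+\cQ(|\gamma|,1,\zeta_0)\le-1$. On the middle piece $p'\to0$ and $|\gamma|\to\xi_0$ uniformly as $\delta\to0$. For small $\delta$ there is therefore $\eps_0>0$ such that
\begin{equation}\label{margin}
p'+\cQ(|\gamma|,1,\zeta_0)\le-\eps_0\ \text{ a.e.},\qquad \gamma(T)=p(T)\in(0,1/k'].
\end{equation}
This implies \eqref{curve}.

Put $r_*:=(1+|\gamma|^2)^{1/2}$ and $\beta:=c_h|\gamma|+c_f+c_\sigma\zeta$. The third condition in \eqref{curve} then reads
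\begin{equation}\label{key}
r_*\beta-p'\ge k(r_*^2+\zeta^2).
\end{equation}
For vectors $u\ne0$ and $v$ in a Euclidean space, let
\[
\Lambda[u,v]:=|u|^{-2}\big((u\cdot v)I+vu^\top-uv^\top\big).
\]
This matrix maps $u$ to $v$, and its symmetric part is $|u|^{-2}(u\cdot v)I$. Finally, $\sgn u:=u/|u|$ and $\sgn0:=0$.

\medskip
\noindent(3) \underline{Nonuniqueness}. Identify $\bC$ with the plane of the first two coordinates of $\R^m$. Let $\theta_t:=\exp(i\int_0^t\zeta(s)\,dW^1_s)$, so that $d\theta=-\frac12\zeta^2\theta\,dt+i\zeta\theta\,dW^1$. Set $X^*:=\gamma\theta$ and $Y^*:=\theta$, and let $Z^*$ have first column $i\zeta\theta$ and zero elsewhere. Then $U^*\in\cI$, the processes $U^*$ and $V^*:=\cD U^*$ are bounded, and
\[
|X^*|=|\gamma|,\quad |Y^*|=1,\quad |Z^*|=\zeta,\quad X^*\cdot Y^*=p .
\]
Moreover
\[
V^*\cdot U^*=-\tfrac12\zeta^2p+\big(p'-\tfrac12\zeta^2p\big)+\zeta^2p=p' .
\]
Let $b^*:=(c_h\sgn X^*,\,c_f\sgn Y^*,\,c_\sigma\sgn Z^*)$, so that $b^*\cdot U^*=\beta$. Define
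\begin{gather*}
L_t:=\Lambda[U^*_t,\ r_*(t)b^*_t-V^*_t],\qquad G:=\Lambda[X^*_T,\ Y^*_T+c_gX^*_T],\\
F(t,u,\nu):=-L_tu+|\nu|\,b^*_t,\qquad g(x,\mu):=Gx-c_g|\mu|\sgn X^*_T .
\end{gather*}
The matrices $L_t$ and $G$ are bounded, because $|U^*|\ge1$ and $|X_T^*|=|\gamma(T)|>0$. By \eqref{key} and \eqref{curve}, their symmetric parts are at least $kI$ and $k'I$. Since $\nu\mapsto|\nu|$ is $1$-Lipschitz, (A), (H1) and (L) hold.

As $|\bP_{\Theta^*_t}|=r_*(t)$ and $|\bP_{X^*_T}|=|X_T^*|$, we have $F(t,U^*_t,\bP_{\Theta^*_t})=V^*_t$ and $g(X^*_T,\bP_{X^*_T})=Y^*_T$. By positive homogeneity, $aU^*$ is a solution with $x=0$ for every $a\ge0$.

\medskip
\noindent(4) \underline{Nonexistence}. Let $\tilde U:=(X^*,-Y^*,-Z^*)\in\cI$ and $\tilde V:=\cD\tilde U$, so that $\tilde V\cdot\tilde U=-p'$. Put
\[
\tilde b:=(c_h\sgn X^*,\,-c_f\sgn Y^*,\,-c_\sigma\sgn Z^*),\qquad
N:=r_*^{-1}(X^*,-Y^*,0),\qquad
\tilde L:=\Lambda[\tilde U,\ \tilde V+\beta N].
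\]
We have $|N|=1$, $N\cdot\tilde U=r_*$ and $\tilde b\cdot\tilde U=\beta$. By \eqref{key}, the symmetric part of $\tilde L$ is at least $kI$. Hence
\[
F(t,u,\nu):=-\tilde L_t^\top u+|\nu|\,\tilde b_t,\qquad g(x,\mu):=G^\top x-c_g|\mu|\sgn X^*_T
\]
satisfy (A), (H1) and (L). Suppose that $U$ solves the corresponding system, and let $V=\cD U$. By the Cauchy--Schwarz inequality,
\begin{align*}
\E[V_t\cdot\tilde U_t+\tilde V_t\cdot U_t]&=\beta(t)\big(\|\Theta_t\|_2-\E[N_t\cdot U_t]\big)\ge0,\\
\E[X_T\cdot\tilde Y_T+\tilde X_T\cdot Y_T]&=c_g\big(\E[X_T\cdot X^*_T]-|\gamma(T)|\,\|X_T\|_2\big)\le0 .
\end{align*}
Since $\tilde X_0=0$, the identity \eqref{dual} gives $x\cdot\tilde Y_0\le0$. This says that the first coordinate of $x$ is nonnegative. For every other $x$ there is no solution.

\medskip
\noindent(5) \underline{Deterministic linear coefficients}. By step (1), it remains to consider $m\ge3$ when \eqref{margin} holds. Choose $P\ge\max\{1,k',\zeta_0^2/\eps_0\}$. A hat denotes the first two coordinates of a vector, viewed as an element of $\bC$. In $\bC\times\bC\times\R=\R^5$ put
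\[
w:=(\hat x,\hat y,z_{31}),\quad w^*:=(\gamma,1,\zeta_0),\quad v^*:=(0,\gamma',\zeta_0/P),\quad b:=(c_h\sgn\gamma,\,c_f,\,c_\sigma),
\]
and let $L:=\Lambda[w^*,\,r_*b-v^*]$. By \eqref{margin},
\[
(r_*b-v^*)\cdot w^*=r_*\beta-p'-\zeta_0^2/P\ge k|w^*|^2,
\]
so the symmetric part of $L$ is at least $kI$. Define
\[
(\hat h,\hat f,\sigma_{31}):=-L_tw+\Big(\frac{(\gamma(t),1)}{r_*(t)}\cdot\int(\hat x,\hat y)\,\nu(dx,dy)\Big)\,b_t,\qquad \hat g:=\hat x/p(T).
\]
For $j\ge3$ set $f_j:=-ky_j$, $h_j:=-kP^2x_j$ and $g_j:=Px_j$. For $(j,l)\ne(3,1)$ set $\sigma_{jl}:=-kz_{jl}$. These coefficients are deterministic and linear, and they satisfy (A), (H1) and (L).

A nonzero solution with $x=0$ is given by $(\hat X,\hat Y,Z_{31})=w^*$,
\[
dX_3=-kPX_3\,dt+(\zeta_0/P)\,dW^1,\qquad Y_3=PX_3,
\]
all other components being zero. Its multiples are solutions too.

For an arbitrary solution, $Y_3-PX_3$ has drift $kP(Y_3-PX_3)$ and vanishes at $T$. It is therefore zero, and so $\sigma_{31}=Z_{31}/P$. We take expectations in the definition of $(\hat h,\hat f,\sigma_{31})$. Since $(L_t)_{55}+1/P\ge k$, the last equation expresses $\E Z_{31}$ linearly in terms of $(\E\hat X,\E\hat Y)$. Thus $(\E\hat X,\E\hat Y)$ solves a homogeneous linear differential equation in $\R^4$ with bounded coefficients, together with $\E\hat Y_T=\E\hat X_T/p(T)$. The solutions of this problem form a plane which contains $(\gamma,1)$. Since $\gamma(0)=0$, the linear map which sends such a solution to the initial value $\hat x\in\R^2$ is not injective, hence not onto. If $\hat x$ lies outside its range, \eqref{sys} has no solution.
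\end{proof}

\begin{remark}
In these examples the constant $K'$ in (L) depends on $T$ and on the other constants, and it may be large. Theorem \ref{thmC} is therefore compatible with results in which the admissible horizon or interaction depends on $K'$.
\end{remark}

\section{Nonzero-sum mean-field games: open-loop equilibria}

In this section $n=1$. There are finitely many players, and player $i$ chooses a progressively measurable square-integrable control $v^i$ with values in $\R^{m_i}$. The state and the costs are
\begin{gather*}
dX_t=\Big(A_tX_t+D_t\E[X_t]+\sum_iC^iv^i_t+\beta_t\Big)dt+(S_tX_t+\alpha_t)\,dW_t,\qquad X_0=x,\\
J_i(v):=\frac12\E\Big[X_T\cdot Q^iX_T+\int_0^T\big(X_t\cdot M^i_tX_t+v^i_t\cdot N^iv^i_t\big)dt\Big]+\Psi_i(\E[X_T])+\int_0^T\Gamma_i(\E[X_t])\,dt .
\end{gather*}
We assume that
\begin{itemize}
\item[(a)] $A$, $S$ and $M^i$ are bounded and progressively measurable, $D$ is bounded, Borel and deterministic, and $\alpha,\beta$ are progressively measurable and square integrable;
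\item[(b)] $Q^i$ is bounded and $\cF_T$-measurable, $Q^i$ and $M^i_t$ are symmetric and nonnegative, and $C^i$, $N^i$ are deterministic constant matrices with $N^i$ symmetric positive definite;
\item[(c)] $\Psi_i$ and $\Gamma_i$ are convex $C^1$ functions on $\R^m$ whose gradients have linear growth.
\end{itemize}
A Nash equilibrium is a family of controls from which no player can lower her cost by changing only her own control. Put $K^i:=C^i(N^i)^{-1}(C^i)^\top$ and
\[
\mathbf Q:=\sum_iK^iQ^i,\quad \mathbf M_t:=\sum_iK^iM^i_t,\quad \psi:=\sum_iK^i\nabla\Psi_i,\quad \chi:=\sum_iK^i\nabla\Gamma_i .
\]
We keep the structural condition of \cite{CDH}.

\medskip
\noindent\textbf{(H2)} Each $K^i$ commutes with $A_t^\top$, $D_t^\top$ and $S_t^\top$. There are $\eta_1,\eta_2>0$ such that $a\cdot\mathbf Qa\ge\eta_1|a|^2$ and $a\cdot\mathbf M_ta\ge\eta_2|a|^2$ for all $a\in\R^m$.

\begin{theorem}[Existence of a Nash equilibrium]
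Assume (a)--(c), (H2) and
\begin{equation}\label{gamecond}
\liminf_{|a|\to\infty}\frac{a\cdot\psi(a)}{|a|^2}>-\eta_1,\qquad
\liminf_{|a|\to\infty}\frac{a\cdot\chi(a)}{|a|^2}>-\eta_2 .
\end{equation}
Then the game has a Nash equilibrium, for every horizon and every initial state.
\end{theorem}

\begin{proof}
We aggregate the adjoint equations as in \cite{Ham,CDH}. Let $\bar x$ and $\bar y$ denote the means of the measure argument, and set
\begin{gather*}
f=A_tx-y+D_t\bar x+\beta_t,\qquad \sigma=S_tx+\alpha_t,\qquad g=\mathbf Qx+\psi(\bar x),\\
h=-A_t^\top y-S_t^\top z-D_t^\top\bar y-\mathbf M_tx-\chi(\bar x).
\end{gather*}
Then (A) and (H1$'$) hold, with $k=\min(1,\eta_2)$ and $k'=\eta_1$. The terms containing $A$, $S$ and $D$ cancel in
\[
\E[F(t,U,\bP_\Theta)\cdot U]=-\|Y\|_2^2-\E[X\cdot\mathbf M_tX]-\E[X]\cdot\chi(\E[X])+\E[\beta_t\cdot Y+\alpha_t\cdot Z].
\]
By \eqref{gamecond} there are $\eps\in(0,\min(\eta_1,\eta_2))$ and $C$ such that
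\[
a\cdot\psi(a)\ge-(\eta_1-\eps)|a|^2-C,\qquad a\cdot\chi(a)\ge-(\eta_2-\eps)|a|^2-C .
\]
Since $|\E[X]|\le\|X\|_2$, condition (C) follows. Theorem \ref{thmA} gives a solution $(X,Y,Z)$ of \eqref{sys}.

A linear mean-field BSDE with bounded coefficients and square-integrable data has a unique square-integrable solution \cite{BLP}. Let $(p^i,q^i)$ solve
\begin{gather*}
dp^i_t=-\big(A_t^\top p^i_t+S_t^\top q^i_t+D_t^\top\E[p^i_t]+M^i_tX_t+\nabla\Gamma_i(\E[X_t])\big)dt+q^i_t\,dW_t,\\
p^i_T=Q^iX_T+\nabla\Psi_i(\E[X_T]).
\end{gather*}
By (H2), the pair $(\sum_iK^ip^i,\sum_iK^iq^i)$ solves the same linear equation as $(Y,Z)$. Hence $Y=\sum_iK^ip^i$, and $X$ is the state generated by the controls $v^i:=-(N^i)^{-1}(C^i)^\top p^i$.

Suppose that player $i$ replaces $v^i$ by $v^i+w$. The state changes by $\Delta$, where
\[
d\Delta_t=(A_t\Delta_t+D_t\E[\Delta_t]+C^iw_t)\,dt+S_t\Delta_t\,dW_t,\qquad \Delta_0=0 .
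\]
By convexity, her cost increases by at least
\[
\E\Big[\Delta_T\cdot p^i_T+\int_0^T\Big(\Delta_t\cdot\big(M^i_tX_t+\nabla\Gamma_i(\E[X_t])\big)+w_t\cdot N^iv^i_t\Big)dt\Big].
\]
By It\^o's formula for $\Delta\cdot p^i$, this equals $\E\int_0^Tw_t\cdot\big((C^i)^\top p^i_t+N^iv^i_t\big)dt=0$.
\end{proof}

\begin{remark}
Condition \eqref{gamecond} holds whenever the gradients of $\Psi_i$ and $\Gamma_i$ grow sublinearly, although $\psi$ and $\chi$ need then be neither Lipschitz nor monotone. For $\Gamma_i=0$ and $\Psi_i(a)=\frac12a\cdot R^ia$, with $R^i$ symmetric and nonnegative, it holds as soon as $\|\sum_iK^iR^i\|<\eta_1$. Unlike \cite[Theorem 3.3]{CDH}, the result places no restriction on the size of $D$, which we have taken deterministic.
\end{remark}

\begin{thebibliography}{BTWY24}

\bibitem[AGS08]{AGS} L. Ambrosio, N. Gigli and G. Savar\'e, \emph{Gradient flows in metric spaces and in the space of probability measures}, 2nd ed., Birkh\"auser, 2008.

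\bibitem[ARY19]{ARY} S. Ahuja, W. Ren and T.-W. Yang, \emph{Forward-backward stochastic differential equations with monotone functionals and mean field games with common noise}, Stochastic Process. Appl. \textbf{129} (2019), 3859--3892.

\bibitem[BHTY24]{BHTY} A. Bensoussan, Z. Huang, S. Tang and S. C. P. Yam, \emph{On mean field monotonicity conditions from control theoretical perspective}, arXiv:2412.05189.

\bibitem[BLP09]{BLP} R. Buckdahn, J. Li and S. Peng, \emph{Mean-field backward stochastic differential equations and related partial differential equations}, Stochastic Process. Appl. \textbf{119} (2009), 3133--3154.

\bibitem[Bre73]{Bre} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}, North-Holland, 1973.

\bibitem[BTWY24]{BTWY} A. Bensoussan, H. M. Tai, T. K. Wong and S. C. P. Yam, \emph{A control theoretical approach to mean field games and associated master equations}, arXiv:2402.01639.

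\bibitem[BYZ15]{BYZ} A. Bensoussan, S. C. P. Yam and Z. Zhang, \emph{Well-posedness of mean-field type forward-backward stochastic differential equations}, Stochastic Process. Appl. \textbf{125} (2015), 3327--3354.

\bibitem[CD13a]{CD1} R. Carmona and F. Delarue, \emph{Mean field forward-backward stochastic differential equations}, Electron. Commun. Probab. \textbf{18} (2013).

\bibitem[CD13b]{CD2} R. Carmona and F. Delarue, \emph{Probabilistic analysis of mean-field games}, SIAM J. Control Optim. \textbf{51} (2013), 2705--2734.

\bibitem[CDH19]{CDH} Y. Chen, B. Djehiche and S. Hamad\`ene, \emph{Mean-field backward-forward stochastic differential equations and nonzero sum stochastic differential games}, arXiv preprint, 2019.

\bibitem[FG26]{FG} C. Feng and C. Garry, \emph{Well-posedness of fully coupled McKean--Vlasov FBSDEs with jumps under full-tuple law dependence}, arXiv:2608.23203.

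\bibitem[Ham98]{Ham} S. Hamad\`ene, \emph{Backward-forward SDEs and stochastic differential games}, Stochastic Process. Appl. \textbf{77} (1998), 1--15.

\bibitem[HP95]{HP} Y. Hu and S. Peng, \emph{Solution of forward-backward stochastic differential equations}, Probab. Theory Related Fields \textbf{103} (1995), 273--283.

\bibitem[Hu00]{Hu} Y. Hu, \emph{On the solution of forward-backward SDEs with monotone and continuous coefficients}, Nonlinear Anal. \textbf{42} (2000), 1--12.

\bibitem[LL65]{LL} J. Leray and J.-L. Lions, \emph{Quelques r\'esultats de Vi\v{s}ik sur les probl\`emes elliptiques non lin\'eaires par les m\'ethodes de Minty--Browder}, Bull. Soc. Math. France \textbf{93} (1965), 97--107.

\bibitem[Mey25]{Mey} C. Meynard, \emph{Monotone solutions to mean field games master equation in the $L^2$-monotone setting}, arXiv:2505.10045.

\bibitem[PW99]{PW} S. Peng and Z. Wu, \emph{Fully coupled forward-backward stochastic differential equations and applications to optimal control}, SIAM J. Control Optim. \textbf{37} (1999), 825--843.

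\bibitem[RSZ20]{RSZ} C. Reisinger, W. Stockinger and Y. Zhang, \emph{Path regularity of coupled McKean--Vlasov FBSDEs}, arXiv:2011.06664.

\bibitem[TY22]{TY} R. Tian and Z. Yu, \emph{Mean-field type FBSDEs under domination-monotonicity conditions and application to LQ problems}, arXiv:2203.14654.

\end{thebibliography}

\end{document}
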